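# Locally Private Mean Estimation: Exact Interval Lengths and Sharp Sample Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine leading constants for confidence intervals for a Gaussian mean $\mu\in[-R,R]$ under $\epsilon$-local differential privacy. If each user is queried once, intervals of length $O(\sigma/\sqrt n)$ become possible at the sharp threshold $n=\log(R/\sigma)/C$, for an explicit $C\approx\epsilon^2/8$. For $\epsilon\le\log3$ we give the asymptotically optimal length above this threshold in closed form. If users may be revisited, the sharp threshold is instead $\log(R/\sigma)/C^*$, where
$$\frac1{C^*}=\frac1{e^\epsilon-1-\epsilon}+\frac1{e^{-\epsilon}-1+\epsilon}.$$
Revisiting thus halves the required number of users as $\epsilon\to0$. It also allows an exponentially large range at no asymptotic cost in length. All of our upper bounds extend to unknown variance.

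## 1 Introduction

Differential privacy (Dwork et al., 2006) can be enforced without a trusted party. In the *local* model (Warner, 1965; Kasiviswanathan et al., 2008), a datum is randomized before it leaves its owner. The price is paid in sample size, and it is high enough that constant factors matter.

We study $n$ users who hold independent draws from $\mathcal N(\mu,\sigma^2)$, where $|\mu|\le R$. Gaboardi, Rogers and Sheffet (2018) gave an $(\epsilon,\delta)$-locally differentially private (LDP) $(1-\beta)$-confidence interval of length
$$O\Big(\frac{\sigma\sqrt{\log(n/\beta)\log(1/\beta)\log(1/\delta)}}{\epsilon\sqrt n}\Big)\quad\text{when}\quad n\ge1600\coth^2(\epsilon/4)\log\frac{8(2\lceil R/\sigma\rceil+1)}{\beta}.$$
For *one-shot* protocols, which query each user once, they showed that expected length $\tau$ requires $\tau=\Omega(\sigma\sqrt{\log(1/\beta)}/(\epsilon\sqrt n))$ and $n=\Omega(\epsilon^{-2}\log(R/\beta\tau))$. For known variance, later work removed the extra logarithms from the length (Joseph et al., 2019a) and found the optimal constant when the mean is fixed as $n$ grows (Kalinin and Steinberger, 2024). These results leave open the exact cost of the range, and whether the one-shot restriction affects it.

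**Our Contribution.** We answer both questions. Write $\theta=\tanh(\epsilon/2)$, $\kappa(x)=x-1-\log x$, and
$$C=\kappa\Big(\frac{\epsilon}{e^\epsilon-1}\Big),\qquad D=\kappa\Big(\frac{\epsilon}{\sinh\epsilon}\Big),\qquad C^*=C^*(\epsilon)=\Big(\frac1{\kappa(e^\epsilon)}+\frac1{\kappa(e^{-\epsilon})}\Big)^{-1}.$$
Let $C^\circ=C^*(\log(1+\theta))$, which is smaller than $C^*$. As $\epsilon\to0$ we have $C\sim\epsilon^2/8$, $C^*\sim\epsilon^2/4$ and $C^\circ\sim\epsilon^2/16$.

With $z_\beta=\Phi^{-1}(1-\beta/2)$, define
$$\operatorname{len}(s)=\frac{\sqrt{2\pi}\,z_\beta\,\sigma}{\theta\sqrt{sn}}.$$
This is the length obtained when a share $s$ of the users privately report on which side of a point very near $\mu$ they lie. Finally, put $\tilde s=\frac1\theta\big(1-\frac{1-e^{-\epsilon}}\epsilon\big)$ and
$$K(s)=\begin{cases}(1-s)C+sD,&0\le s\le\tilde s,\\ \log(1-s\theta)-s\log(1-\theta),&\tilde s\le s\le1.\end{cases}$$
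The function $K$ decreases continuously from $C$ to $0$. We denote its inverse by $s_1$.

**Theorem 1.** *Fix $\epsilon>0$ and $\beta\in(0,1)$. Let $n\to\infty$ with $\sigma\le R$ and $\frac1n\log(R/\sigma)\to\rho$. Let $\tau_{\rm one}$ and $\tau_{\rm all}$ be the optimal worst-case expected lengths of a valid $(1-\beta)$-confidence interval, over one-shot and over all $\epsilon$-LDP protocols respectively.*

*(a) If $\rho<C$ then $\tau_{\rm one}=O(\sigma/\sqrt n)$. If $\rho>C$ then $\tau_{\rm one}\ge\sigma e^{\Omega(n)}$. The same holds for $\tau_{\rm all}$ with $C^*$ in place of $C$, and $C^*>C$.*

*(b) If $\epsilon\le\log3$ and $\rho<C$, then $\tau_{\rm one}=(1+o(1))\operatorname{len}(s_1(\rho))$.*

*(c) If $\epsilon\le\log3$ and $\rho\le C^\circ$, then $\tau_{\rm all}=(1+o(1))\operatorname{len}(1)$. For $\epsilon\le\log 3$ and any $\rho<C^*$,*
$$(1-o(1))\operatorname{len}(s_+(\rho))\le\tau_{\rm all}\le(1+o(1))\operatorname{len}(s_-(\rho)),$$
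*where $s_+(\rho)=\min\{1,\frac{C^*-\rho}{C-D}\}$ and $s_-(\rho)=\min\{1,\frac{C^*-\rho}{C^*-C^\circ}\}$.*

*Protocols that are not given $\sigma$ attain the same upper bounds on the length, with probability $1-o(1)$.*

For example, at $\epsilon=1$ the condition of Gaboardi et al. asks for more than $26{,}000\log(R/\sigma)$ users. The true thresholds are about $8.11\log(R/\sigma)$ for one-shot protocols and $4.11\log(R/\sigma)$ in general.

The general model here requires the whole transcript to be $\epsilon$-differentially private. If per-query budgets must instead sum to at most $\epsilon$, as in the definition used by Gaboardi et al., we show that the threshold stays at $C$.

Our results are asymptotic in $n$, and the lower bounds concern pure privacy. We do not determine the optimal length constant for $\epsilon>\log3$, nor that of $\tau_{\rm all}$ for $C^\circ<\rho<C^*$. Our decoders take time polynomial in $n$ and $R/\sigma$.

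### 1.1 Overview of Our Techniques

**The Known Variance Case.** The usual approach locates $\mu$ roughly and then refines the estimate. We reverse the order. A vanishing fraction of the users finds a lattice that has a point very close to $\mu$, without identifying that point. Each remaining user sends one message that helps both to identify the point and to measure its distance from $\mu$. Dividing users between the two tasks would give the share $1-\rho/C$, which is smaller than $s_1(\rho)$ for $0<\rho<C$.

**The Unknown Variance Case.** Two rounds of estimating the characteristic function find $\sigma$ and the lattice using $o(n)$ users.

**Revisiting Users.** We identify the lattice point one digit at a time, with many weak queries to each user. A user whose datum disagrees with a decoded digit answers with pure noise from then on. Her privacy loss is then governed by the *range* of a public random walk, and not by its number of steps. We query her until this range uses up her budget.

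**Lower Bounds.** A short interval requires both a large likelihood ratio against every fixed reference law and large observed Fisher information. We build reference laws from the upper and lower envelopes of each user's likelihood function, which gives $C$ and $C^*$. An inequality for bounded functions of a Gaussian then limits how much one user can contribute to both requirements.

### 1.2 Related Work

Karwa and Vadhan (2018) studied Gaussian confidence intervals in the centralized model, and Duchi et al. (2013) developed minimax theory in the local model. Joseph et al. (2019a) obtained error $O(\sigma\sqrt{\log(1/\beta)}/(\epsilon\sqrt n))$ for known variance, with an extra $\sqrt{\log n}$ for unknown variance. We borrow their use of periodic queries. Duchi and Rogers (2019) proved lower bounds up to constants under full interaction. Order-optimal range dependence is known for private quantiles (Aamand et al., 2025) and for one-bit mean estimation (Lau and Scarlett, 2026; Miao, 2026). Miao's protocol, like ours, interprets refinement messages only after a center is decoded.

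The closest work on constants is that of Steinberger (2024) and Kalinin and Steinberger (2024); see also Amorino and Gloter (2026). Kalinin and Steinberger prove that the randomized sign maximizes Fisher information for $\epsilon\le1.04$. This corresponds to $\operatorname{len}(1)$, the endpoint $\rho=0$ of Theorem 1(b). One of the multipliers in our Lemma 18 has the form of their dual solution.

Several other ingredients have precedents. The constant $C$ is the large-alphabet limit of the mutual information bound of Wang et al. (2016). Hashing onto a circle appears in the wheel mechanism of Wang et al. (2020). Our decoding and converse arguments follow the classical random-coding and strong-converse patterns, and trade-offs between rate and estimation accuracy are studied in joint communication and sensing (Yılmaz et al., 2025). Letting irrelevant users answer with noise is the device by which Joseph et al. (2019b) separate full from sequential interaction on a pointer-chasing problem. Protocols made of many small random-walk steps appear in information complexity (Braverman et al., 2013). We know of no earlier determination of $C^*$ or of the length in Theorem 1(b) for $\rho>0$.

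## 2 Preliminaries

Logarithms are natural. The variable $G$ is standard normal, with density $\phi$ and distribution function $\Phi$. We set $\rho_n=\frac1n\log\max\{1,R/\sigma\}$. Implicit constants and the phrase "large $n$" depend only on $\epsilon$, $\beta$ and a slack parameter $\eta>0$. An event holds *w.h.p.* if it fails with probability $O(1/n)$.

A protocol draws public coins and then runs for a finite number $N$ of steps. At step $t$, a user $i_t$ publishes a message with density $q_t(\cdot\mid x_{i_t})$. Both $i_t$ and $q_t$ may depend measurably on the transcript so far. Users with private memory are covered by taking $q_t$ to be the conditional law of the message given the datum and the transcript.

**Definition 2.** A protocol is *$\epsilon$-LDP* if changing one datum changes the probability of any set of transcripts by a factor of at most $e^\epsilon$. It is *compositional* if each $q_t$ is $\epsilon_t$-differentially private and each user's budgets $\epsilon_t$ sum to at most $\epsilon$. An $\epsilon$-LDP protocol is *one-shot* if each user sends at most one message.

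Let $\Lambda_{i,t}(x)$ be the product of the densities of user $i$'s messages up to step $t$, evaluated at datum $x$. Given the public coins, the first $t$ messages have density $\prod_i\Lambda_{i,t}(x_i)$. Privacy therefore says that $\Lambda_{i,t}(x)\le e^\epsilon\Lambda_{i,t}(x')$ almost surely, for all $i,t,x,x'$.

**Definition 3.** An interval $I$ computed from the transcript is *valid* if $\mathbb P_\mu(\mu\in I)\ge1-\beta$ for all $|\mu|\le R$. Its *expected length* is $\sup_{|\mu|\le R}\mathbb E_\mu|I|$.

Whenever an instruction in one of our algorithms is undefined, the algorithm returns $[-R,R]$.

**Useful Bounds.** We use Hoeffding's inequality, the Berry–Esseen theorem, and the inequality of Pólya (1949):
$$(2\Phi(t)-1)^2\le1-e^{-2t^2/\pi}.\tag{1}$$
We also use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). If the conditional variances in each row of a martingale difference array sum to a constant $J$, and Lindeberg's condition holds, then the row sums converge in law to $\mathcal N(0,J)$.

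Note that $(1+\theta)/(1-\theta)=e^\epsilon$. Put $r_*=\epsilon/\sinh\epsilon\in(1-\theta,1)$. The numbers $\frac{r_*}{1+\theta}=\frac{\epsilon}{e^\epsilon-1}$ and $\frac{r_*}{1-\theta}=\frac\epsilon{1-e^{-\epsilon}}$ differ by $\epsilon$ and have ratio $e^\epsilon$. Hence $\kappa$ equals $C$ at both. By strict convexity,
$$\kappa(r_*/l)\le C\quad\text{for }l\in[1-\theta,1+\theta],\tag{2}$$
with equality only at the endpoints. In particular $D=\kappa(r_*)<C$.

### 2.1 Basic Locally Private Mechanisms

For $f:\mathbb R\to[-1,1]$, publishing a $\pm1$ bit with mean $\theta f(x)$ is $\epsilon$-differentially private. This is randomized response. We use it to estimate
$$\chi(h)=\mathbb E\,e^{\mathrm iX/h}=e^{\mathrm i\mu/h}e^{-\sigma^2/2h^2}.$$

**Claim 4.** *Let $m$ users respond with $f(x)=\cos(x/h)$ and $m$ others with $f(x)=\sin(x/h)$. Take the two averages, divided by $\theta$, as the real and imaginary parts of $\hat\chi(h)$. Then $\mathbb P(|\hat\chi(h)-\chi(h)|>\alpha)\le4e^{-m\theta^2\alpha^2/4}$.*

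*Proof.* Apply Hoeffding's inequality to each part, with error $\alpha/\sqrt2$. ∎

The second tool transmits an integer by rotating points of the circle $\mathbb T=\mathbb R/\mathbb Z$.

**Claim 5.** *Let $g$ be a density on $\mathbb T$ with $\sup g\le e^\epsilon\inf g$. Let $Z_1,\dots,Z_m,B_1,\dots,B_m\in\mathbb T$ be independent, with each $B_i$ uniform and $\mathbb E\log g(Z_i)=\iota$. Let $j^*$ belong to a finite set $\mathcal J\subset\mathbb Z$, and put $W_i=Z_i+j^*B_i$. Then for each $\alpha>0$,*
$$\hat j=\arg\max_{j\in\mathcal J}\sum_i\log g(W_i-jB_i)\tag{3}$$
*equals $j^*$ except with probability at most $e^{-2m\alpha^2/\epsilon^2}+|\mathcal J|e^{-m(\iota-\alpha)}$.*

*Proof.* By Hoeffding's inequality, the first term bounds the probability that the score of $j^*$ is below $m(\iota-\alpha)$. For $j\ne j^*$, the points $W_i-jB_i$ are independent and uniform, so $\prod_ig(W_i-jB_i)$ has mean $1$. Markov's inequality and a union bound give the second term. ∎

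## 3 One-Shot Intervals with Known Variance

The algorithm has two parts. The first produces a *pilot* $(\hat\sigma,w,x_0)$ with $|x_0|\le w/2$. We call the pilot *good* if
$$|\hat\sigma/\sigma-1|\le n^{-3/10},\qquad w\ge\sigma\log n,\qquad|\mu-x_0-wj^*|\le\sigma n^{-3/10}\ \text{ for some }j^*\in\mathbb Z.$$
Given a pilot, let $j(x)$ be the integer nearest to $(x-x_0)/w$, and let $b(x)\in\{\pm1\}$ be the sign of $x-x_0-wj(x)$. Also define
$$\mathcal J=\{j\in\mathbb Z:|j|\le R/w+1\},\qquad\hat\rho=\tfrac1n\log|\mathcal J|+n^{-1/20}.$$
For a good pilot and large $n$ we have $j^*\in\mathcal J$ and $|\mathcal J|\le5e^{n\rho_n}$. Hence $\hat\rho\le\rho_n+o(1)$.

The second part uses the following randomizer. For $s\in[0,1]$ let
$$r=r(s)=\max\Big\{r_*,\frac{1-\theta}{1-s\theta}\Big\}\in[r_*,1].$$
The two terms in the maximum agree at $s=\tilde s$. Cut $\mathbb T$ into four arcs, and for $b=\pm1$ define a density $g_b$ as follows.

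| arc | length | value of $g_b$ |
|---|---|---|
| $A_+$ | $rs/2$ | $(1+\theta b)/r$ |
| $A_-$ | $rs/2$ | $(1-\theta b)/r$ |
| $A_{\rm hi}$ | $ry/(1+\theta)$ | $(1+\theta)/r$ |
| $A_{\rm lo}$ | $r(1-s-y)/(1-\theta)$ | $(1-\theta)/r$ |

Here $y\in[0,1-s]$ is chosen so that the lengths sum to $1$. This is possible because the sum is $r\frac{1-s\theta}{1-\theta}\ge1$ at $y=0$ and at most $r\le1$ at $y=1-s$. For $s\ge\tilde s$ we get $y=0$. Let $\bar g=(g_1+g_{-1})/2$ and $Y=\mathbf 1_{A_+}-\mathbf 1_{A_-}$.

> **Algorithm 1 (OneShot).**
>
> 1. Put $h=\sigma\log n$ and compute $\hat\chi(h)$ from $2\lceil n^{3/4}\rceil$ users. Set $\hat\sigma=\sigma$, $w=2\pi h$ and $x_0=h\arg\hat\chi(h)$, where $\arg\in(-\pi,\pi]$.
> 2. Set $s=s_1(\hat\rho)$. Each of the $m$ remaining users draws $Z_i\sim g_{b(x_i)}$ and a uniform $B_i\in\mathbb T$. She publishes $B_i$ and $W_i=Z_i+j(x_i)B_i$.
> 3. Compute $\hat j$ by (3) with $g=\bar g$, and set
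> $$\hat\mu=x_0+w\hat j+\frac{\hat\sigma\sqrt{\pi/2}}{\theta sm}\sum_iY(W_i-\hat jB_i),\qquad\mathrm{se}=\frac{\hat\sigma\sqrt{\pi/2}}{\theta\sqrt{sm}}.$$
> 4. Return $I=[\hat\mu\pm(z_\beta+n^{-1/20})\,\mathrm{se}]$.

The next two theorems give its privacy and utility.

**Theorem 6.** *OneShot is a one-shot $\epsilon$-LDP protocol.*

*Proof.* Step 1 is randomized response. In step 2, the density of $(B_i,W_i)$ lies between $(1-\theta)/r$ and $(1+\theta)/r$ for every datum. ∎

**Theorem 7.** *Let $\epsilon,\eta>0$. If $n$ is large and $\rho_n\le C-\eta$, then OneShot returns a valid interval, and always $|I|\le(1+\eta)\operatorname{len}(s_1(\rho_n))$.*

We analyze the randomizer first, and then steps 2–4.

**Lemma 8.** *If $Z\sim g_b$, then $\mathbb EY(Z)=s\theta b$, $\mathbb EY(Z)^2=s$, and*
$$\mathbb E\log\bar g(Z)=(1-s)\,\kappa\Big(\frac r{1-\theta}\Big)+s\,\kappa(r)=K(s).\tag{4}$$
*The function $K$ is continuous, concave and strictly decreasing.*

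*Proof.* The four arcs have probabilities $s(1+\theta b)/2$, $s(1-\theta b)/2$, $y$ and $1-s-y$. This gives the moments of $Y$. It also shows that $\mathbb E[1/\bar g(Z)]$ is the total arc length, which is $1$. Hence $\mathbb E\log\bar g(Z)=\mathbb E\kappa(1/\bar g(Z))$.

If $y>0$ then $r=r_*$, and $\kappa(1/\bar g)$ takes the same value on $A_{\rm hi}$ and $A_{\rm lo}$. This proves the first equality in (4). Substituting $r(s)$ gives the second, and continuity follows. On the first branch $K'=D-C<0$. On the second, $K'(s)=-\frac\theta{1-s\theta}-\log(1-\theta)$ is decreasing and equals $D-C$ at $\tilde s$. ∎

**Lemma 9.** *Let $\rho_n\le C-\eta$. Condition on a good pilot that used $O(n^{11/12})$ users. Then*
$$\sup_t\big|\mathbb P\big((\hat\mu-\mu)/\mathrm{se}\le t\big)-\Phi(t)\big|=O(n^{-1/10}).$$

*Proof.* Since $\hat\rho\le C-\eta/2$ for large $n$, the share $s$ is bounded away from $0$.

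Put $x^*=x_0+wj^*$. Because $w\ge\sigma\log n$, the Gaussian tail bound shows that w.h.p. every remaining datum is within $w/2$ of $x^*$. We may therefore analyze the ideal run, in which every user uses $j^*$ and the sign of $x_i-x^*$.

Apply Claim 5 with $\iota=K(s)=\hat\rho$ and $\alpha=n^{-1/20}/2$. We have
$$\log|\mathcal J|-m(\hat\rho-\alpha)\le-\tfrac12n^{19/20}+O(n^{11/12}),$$
so $\hat j=j^*$ w.h.p.

Let $d=(\mu-x^*)/\sigma$. The variables $Y_i=Y(Z_i)$ are i.i.d. and bounded, with mean $s\theta(2\Phi(d)-1)$ and variance $s-O(d^2)$. When $\hat j=j^*$,
$$\frac{\hat\mu-\mu}{\mathrm{se}}=\frac{\sum_i(Y_i-\mathbb EY_i)}{\sqrt{sm}}+\frac{\hat\sigma\sqrt{\pi/2}\,(2\Phi(d)-1)-\sigma d}{\mathrm{se}}.\tag{5}$$
Since $\sqrt{\pi/2}\,(2\Phi(d)-1)=d+O(|d|^3)$, the last numerator is $O(\sigma n^{-3/5})$. So the last term is $O(n^{-1/10})$. The Berry–Esseen theorem handles the first term. ∎

*Proof of Theorem 7.* By Claim 4, $|\hat\chi(h)-\chi(h)|\le n^{-1/3}$ w.h.p. Since $|\chi(h)|\ge1/2$, the point $x_0$ is then within $O(\sigma n^{-1/3}\log n)$ of $\mu$ modulo $w$. The pilot is thus good w.h.p.

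By Lemma 9 the coverage is at least $2\Phi(z_\beta+n^{-1/20})-1-O(n^{-1/10})$, which exceeds $1-\beta$ for large $n$. The length is deterministic. It satisfies the stated bound because $m=(1-o(1))n$ and $s\ge s_1(\rho_n)-o(1)$. ∎

**The $Z$-test.** Lemma 9 also shows that $(\hat\mu-\mu_0)/\mathrm{se}$ is an asymptotically normal statistic under the hypothesis $\mu=\mu_0$. One transcript serves for every $\mu_0\in[-R,R]$.

## 4 Intervals with Unknown Variance

Only step 1 of OneShot uses $\sigma$. We replace it by a search over scales, using the fact that $|\chi(h)|$ depends only on $\sigma/h$.

> **Algorithm 2 (Pilot).** Let $\Delta=\lceil n^{1/6}\rceil$.
>
> 1. For $0\le k\le\lceil2\epsilon n/\Delta\rceil+1$, estimate $\chi$ at $h_k=Re^{\epsilon n-k\Delta}$ from $2\lceil n^{1/12}\rceil$ fresh users. Let $k$ be the first index with $|\hat\chi(h_k)|<1/2$.
> 2. Estimate $\chi$ at each scale $h_ke^j$, $0\le j\le2\Delta$, from $2\lceil n^{3/4}\rceil$ fresh users.
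> 3. Among the scales of step 2, let $h$ be the smallest with $|\hat\chi(h)|\ge1/2$, and let $h'$ be the smallest that is at least $h\log n$.
> 4. Return $\hat\sigma=h\sqrt{-2\log|\hat\chi(h)|}$, $w=2\pi h'$ and $x_0=h'\arg\hat\chi(h')$.

**Theorem 10.** *Pilot is one-shot $\epsilon$-LDP and uses $O(n^{11/12})$ users. If $|\log(R/\sigma)|\le\epsilon n$, its output is good w.h.p.*

*Proof.* Each user gives one randomized response, and the count of users is immediate. By Claim 4, w.h.p. all estimates have error at most $0.05$ in step 1 and at most $n^{-1/3}$ in step 2.

We have $|\chi|>0.6$ at scales at least $\sigma$, and $|\chi|<0.14$ at scales at most $\sigma/2$. So $k$ exists, $k\ge1$, and $h_k<\sigma<2e^\Delta h_k$. The scales of step 2 therefore run from below $\sigma$ to above $\sigma e^\Delta/2$. For large $n$, both $h$ and $h'$ exist, with $\sigma/2<h\le e\sigma$ and $h\log n\le h'\le eh\log n$.

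Thus $|\chi(h)|$ lies in a fixed compact subset of $(0,1)$, and $\hat\sigma/\sigma=1+O(n^{-1/3})$. Also $w\ge\sigma\log n$, and $x_0$ is within $O(\sigma n^{-1/3}\log n)$ of $\mu$ modulo $w$. ∎

Since $C=K(0)\le\epsilon$ by (4), Theorem 10 and Lemma 9 give the following.

**Corollary 11.** *Run OneShot with Pilot as its first step. For large $n$ and every $\sigma\in[Re^{-(C-\eta)n},Re^{\epsilon n}]$, the interval is valid, and w.h.p. $|I|\le(1+\eta)\operatorname{len}(s_1(\rho_n))$.*

The length depends on the true $\sigma$, and not on a prior lower bound for it.

## 5 Revisiting Users

### 5.1 Transmitting a Label at Rate $C^*$

Suppose each of $m$ users holds a label with $T$ digits, the $t$-th digit lying in $\{1,\dots,M_t\}$. We want to recover the label when all users hold the same one. Privacy, at a budget $\epsilon'$, must hold for arbitrary labels.

Fix an integer $k\ge3$ and put $\delta=\epsilon'/k$. Let $g$ be the density on $\mathbb T$ that equals $e^\delta$ on an arc of length $1/(1+e^\delta)$ and $e^{-\delta}$ elsewhere.

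> **Algorithm 3 (Walk).** Each user $i$ has a public walk, started at $S_{i,0}=0$. For $t=1,\dots,T$:
>
> 1. A user is *active* if the range (maximum minus minimum) of her walk so far is at most $k-2$. Other users are never queried again.
> 2. Each active user publishes a uniform $B_{i,t}\in\mathbb T$ and a point $W_{i,t}$. If her first $t-1$ digits are $\hat j_1,\dots,\hat j_{t-1}$, then $W_{i,t}=Z+jB_{i,t}$, where $j$ is her $t$-th digit and $Z\sim g$ is fresh. Otherwise $W_{i,t}$ is an independent uniform point.
> 3. Compute $\hat j_t\in\{1,\dots,M_t\}$ from these messages by (3). For each active user set
> $$S_{i,t}=S_{i,t-1}+\delta^{-1}\log g(W_{i,t}-\hat j_tB_{i,t}).$$
>
> Return $(\hat j_1,\dots,\hat j_T)$.

**Theorem 12.** *Walk is $\epsilon'$-LDP.*

*Proof.* Fix any transcript. It determines the decoded digits and all the walks, whose steps are $\pm1$. Let $t_i$ be the last pass in which user $i$ is active.

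If her label first differs from the decoded one at a digit $t\le t_i$, the likelihood of her messages is $e^{\delta(S_{i,t-1}\pm1)}$. Otherwise it is $e^{\delta S_{i,t_i}}=e^{\delta(S_{i,t_i-1}\pm1)}$. The values $S_{i,0},\dots,S_{i,t_i-1}$ have range at most $k-2$. So any two likelihoods have ratio at most $e^{\delta k}=e^{\epsilon'}$. ∎

**Theorem 13.** *Let $0<\gamma<C^*(\epsilon')$. One can choose $k$ and $T$ independent of $m$, and sizes with $\prod_tM_t\ge e^{\gamma m}$, so that Walk recovers any common label except with probability $O(e^{-cm})$. Here $c>0$ and the implicit constant depend only on $\epsilon'$ and $\gamma$.*

*Proof.* Let $S$ be a walk that steps up with probability $e^\delta/(1+e^\delta)$ and down otherwise. Let $\zeta$ be the first time its range equals $k-1$; this time has finite mean. Put $\iota=\int g\log g=\delta\tanh(\delta/2)$, which is the drift of $\delta S$. We first show that
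$$\iota\,\mathbb E\zeta\to C^*(\epsilon')\quad\text{as }k\to\infty.\tag{6}$$

Define
$$x_t=\delta\big(S_t-\min_{t'\le t}S_{t'}+\tfrac12\big),\qquad y_t=\delta\big(\max_{t'\le t}S_{t'}-S_t+\tfrac12\big).$$
The process $e^{-\delta S_t}$ is a martingale. So when $S_t$ is above its running minimum, $\kappa(e^{-x_t})=e^{-x_t}-1+x_t$ has drift exactly $\iota$. At the running minimum its drift is
$$\frac{e^\delta}{1+e^\delta}\big(\kappa(e^{-3\delta/2})-\kappa(e^{-\delta/2})\big)=(1+O(\delta))\,\iota.$$
In the same way, $\kappa(e^{y_t})$ always has drift $(1+O(\delta))\iota$.

The pair $(x_\zeta,y_\zeta)$ equals $(\epsilon'-\delta/2,\delta/2)$ with some probability $p$, and equals $(\delta/2,\epsilon'-\delta/2)$ otherwise. Optional stopping gives
$$\iota\,\mathbb E\zeta=p\,\kappa(e^{-\epsilon'})+O(\delta)=(1-p)\,\kappa(e^{\epsilon'})+O(\delta).$$
Eliminating $p$ proves (6).

Let $\pi_t=\mathbb P(\zeta\ge t)>0$. By (6) we can fix $k$, $T$ and $\alpha>0$ with $(1-\alpha)\iota\sum_{t\le T}\pi_t\ge\gamma$. Take $M_t=\lceil e^{(1-\alpha)\iota\pi_tm}\rceil$.

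Consider the run in which each decoded digit is replaced by the true one before it is used. In that run the users' walks are independent stopped copies of $S$. Hence at least $(1-\alpha/2)\pi_tm$ users are active in pass $t$, except with exponentially small probability. Conditionally on the earlier passes, Claim 5 with slack $\alpha\iota/4$ then makes the decoding error in pass $t$ exponentially small. This run agrees with the real one until the first error, so a union bound over the $T$ passes completes the proof. ∎

### 5.2 From Labels to Intervals

A user who runs Walk with budget $\log(1+\theta)$ can afterwards report her sign at full strength. The next algorithm exploits this. We may assume that $\eta\le1$ and $\eta^2/8<C^\circ$.

> **Algorithm 4 (Revisit).**
>
> 1. Compute a pilot, by step 1 of OneShot if $\sigma$ is known and by Pilot otherwise.
> 2. Set $s=(1-\eta/2)s_-(\hat\rho)$. Split the $m$ remaining users into groups of sizes $m_1=\lfloor sm\rfloor$ and $m-m_1$. Set up Walk with budget $\log(1+\theta)$ and rate $C^\circ-\eta^2/8$ for the first group, and with budget $\epsilon$ and rate $C^*-\eta^2/8$ for the second.
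> 3. Encode $\mathcal J$ injectively by pairs of labels. Each user encodes the element of $\mathcal J$ nearest to $j(x_i)$. Each group runs Walk on its own component of the pair, and the two outputs give $\hat j$.
> 4. Each user in the first group publishes $Y_i\in\{\pm1\}$. Its mean is $\theta b(x_i)$ if her label equals her group's decoded label, and $0$ otherwise.
> 5. Return the interval in step 4 of OneShot, with
> $$\hat\mu=x_0+w\hat j+\frac{\hat\sigma\sqrt{\pi/2}}{\theta m_1}\sum_iY_i,\qquad\mathrm{se}=\frac{\hat\sigma\sqrt{\pi/2}}{\theta\sqrt{m_1}}.$$

**Theorem 14.** *Revisit is $\epsilon$-LDP. If $n$ is large and $\sigma\in[Re^{-(C^*-\eta)n},Re^{\epsilon n}]$, its interval is valid and $|I|\le(1+\eta)\operatorname{len}(s_-(\rho_n))$. The length bound holds always if $\sigma$ is known, and w.h.p. otherwise.*

*Proof.* For privacy, only the first group needs an argument. Fix a transcript and a user in that group. Let $\Lambda$ be the likelihood of her Walk messages under the decoded label. By Theorem 12, under any other label this likelihood lies in
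$$[\Lambda/(1+\theta),(1+\theta)\Lambda]\subset[(1-\theta)\Lambda,(1+\theta)\Lambda].$$
Step 4 multiplies the likelihood by $(1\pm\theta)/2$ under the decoded label, and by $1/2$ under any other. So all final likelihoods lie between $(1-\theta)\Lambda/2$ and $(1+\theta)\Lambda/2$, which proves privacy.

For utility, note that $C^*\le\kappa(e^{-\epsilon})\le\epsilon$, so the pilot is good w.h.p. Then $C^*-\hat\rho\ge\eta/2$, and both groups have $\Omega(n)$ users. The logarithm of the number of label pairs is at least
$$m\big(sC^\circ+(1-s)C^*-\tfrac{\eta^2}8\big)\ge m\big(\hat\rho+\tfrac\eta2(C^*-\hat\rho)-\tfrac{\eta^2}8\big)\ge m\hat\rho\ge\log|\mathcal J|.$$
So the encoding exists.

As in Lemma 9, w.h.p. every user has $j(x_i)=j^*$, and Theorem 13 then gives $\hat j=j^*$ w.h.p. Identity (5) holds with $m_1$ in place of $sm$, for ideal signs $Y_i$ of mean $\theta(2\Phi(d)-1)$. Validity follows as in Theorem 7. The length bound follows from $(1-\eta/2)^{-1/2}<1+\eta$. When $\sigma$ is known we make the length deterministic by taking $\hat j=0$ if the decoded pair encodes no element of $\mathcal J$. ∎

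## 6 Lower Bounds

By scaling we take $\sigma=1$. Fix any $\epsilon$-LDP protocol. Suprema and infima over $x$ are essential ones, and we omit the index $t$ when $t=N$. We write $O_2(\sqrt n)$ for a random variable whose second moment is $O(n)$, uniformly over $\mu$ and over protocols.

Let $a_{i,t}(\mu)=\int\Lambda_{i,t}(x)\phi(x-\mu)\,dx$. The transcript has density $p_\mu=\prod_ia_i(\mu)$. Given its first $t$ steps, the data are independent, and $X_i$ has density $\Lambda_{i,t}(x)\phi(x-\mu)/a_{i,t}$. By privacy we can write
$$\Lambda_i(\mu+x)=c_i\,(1+\theta f_i(x)),\qquad c_i=\frac{\inf\Lambda_i}{1-\theta},\qquad|f_i|\le1.$$
With expectations taken over $G$ alone, define
$$u_i=\mathbb Ef_i(G),\qquad v_i=\sqrt{\pi/2}\;\mathbb E[Gf_i(G)],\qquad l_i=1+\theta u_i,\qquad\hat s=\frac1n\sum_i\frac{v_i^2}{l_i^2}.$$

All of our lower bounds rest on the following lemma. Its second part combines the length identity of Pratt (1961) with a local likelihood expansion.

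**Lemma 15.** *Let $I$ have expected length at most $\tau$, and draw $\mu$ uniformly from $[-R,R]$.*

*(a) For every transcript density $\nu$ not depending on $\mu$, and every $\gamma$,*
$$\mathbb P\big(\mu\in I,\ \log(p_\mu/\nu)\le\gamma\big)\le\sqrt{2\tau e^\gamma/R}.$$

*(b) Fix $s>0$. If a sequence of protocols with $R\ge1$ has $\mathbb P(\mu\in I,\ \hat s\le s)\ge1-\beta-o(1)$, then $\tau\ge(1-o(1))\operatorname{len}(s)$.*

*Proof.* (a) For any $M>0$, the probability is at most
$$\mathbb P(|I|>M)+\frac{e^\gamma}{2R}\,\mathbb E_\nu\big[|I|\,\mathbf 1\{|I|\le M\}\big]\le\frac\tau M+\frac{Me^\gamma}{2R}.$$
Optimize over $M$.

(b) We first work under a fixed $\mu$. All estimates will be uniform in $\mu$.

*The score.* The process $\xi_{i,t}=a_{i,t}'/a_{i,t}$ is the conditional mean of $X_i-\mu$ given the first $t$ steps. It is a martingale bounded by $e^\epsilon$, and only one user's process moves at each step. Let $S_t=n^{-1/2}\sum_i\xi_{i,t}$, and let $V_t$ be its predictable quadratic variation. Then $\mathbb EV_N=\mathbb ES_N^2\le1$.

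The process $\frac1n\sum_i\xi_{i,t}^2-V_t$ is a martingale. Its $t$-th increment has conditional variance at most $4e^{2\epsilon}(V_t-V_{t-1})/n$. Since $\xi_i=\theta\sqrt{2/\pi}\,v_i/l_i$, we get
$$V_N=\frac1n\sum_i\xi_i^2+o_P(1)=\frac{2\theta^2}\pi\hat s+o_P(1).\tag{7}$$

*The expansion.* The ratios $|a_i^{(k)}|/a_i$ are bounded by a constant for $k\le3$. Also $\sum_ia_i''/a_i$ is a conditional mean of $\sum_i((X_i-\mu)^2-1)$, so it is $O_2(\sqrt n)$. For fixed $M$, Taylor's theorem gives, uniformly in $|h|\le M$,
$$\log(p_{\mu+h/\sqrt n}/p_\mu)=hS_N-h^2V_N/2+o_P(1).$$
Fix $J>2\theta^2s/\pi$, put $\lambda=\sqrt J\phi(z_\beta)$, and define
$$\Psi(S,V)=\Big(1-\lambda\int_{-M}^Me^{hS-h^2V/2}\,dh\Big)_+.$$
The map $x\mapsto(1-e^x)_+$ is bounded and Lipschitz. A change of measure therefore gives
$$\mathbb P_\mu(\mu\in I,V_N\le J)-\lambda\int_{-M}^M\mathbb P_{\mu+h/\sqrt n}(\mu\in I)\,dh\le\mathbb E_\mu\big[\mathbf 1\{V_N\le J\}\Psi(S_N,V_N)\big]+o(1).\tag{8}$$

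*Gaussian comparison.* Let $\zeta$ be the last time at which $V_t\le J$. This is a stopping time because $V$ is predictable. Stop $S$ at $\zeta$, and append $n$ conditionally independent $\mathcal N(0,(J-V_\zeta)/n)$ increments. Call the final value $S'$.

The new martingale has predictable variation exactly $J$. Its increments are either bounded by $2e^\epsilon/\sqrt n$ or Gaussian with variance at most $J/n$, so Lindeberg's condition holds. Thus $S'$ converges in law to $\mathcal N(0,J)$ along every sequence of means. By Jensen's inequality, $\mathbb E\Psi(S_\zeta,V_\zeta)\le\mathbb E\Psi(S',J)$. The right side of (8) is therefore at most $\mathbb E\Psi(\sqrt JG,J)+o(1)$.

*Averaging.* Integrate (8) over $|\mu|\le R-M/\sqrt n$ and divide by $2R$. By (7) and the hypothesis, the first term becomes at least $1-\beta-o(1)$. Since $\int\mathbb P_{\mu'}(\mu\in I)\,d\mu=\mathbb E_{\mu'}|I|$, the subtracted term becomes at most $\lambda\sqrt n\,\tau$. Hence
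$$\lambda\liminf\sqrt n\,\tau\ge1-\beta-\mathbb E\Psi(\sqrt JG,J).$$
As $M\to\infty$, the last expectation tends to $\mathbb E(1-\phi(z_\beta)/\phi(G))_+=1-\beta-2z_\beta\phi(z_\beta)$. So $\liminf\sqrt n\,\tau\ge2z_\beta/\sqrt J$. Let $J$ decrease to $2\theta^2s/\pi$. ∎

### 6.1 Lower Bounds on the Sample Size

We now construct reference densities for Lemma 15(a).

**Lemma 16.** *In each case below there is a transcript density $\nu$, not depending on $\mu$, for which the stated bound holds under $\mathbb P_\mu$.*

*(i) For a one-shot protocol and any $r\in[r_*,1]$: $\ \log(p_\mu/\nu)\le\sum_i\kappa(r/l_i)+O_2(\sqrt n)$.*

*(ii) For a compositional protocol: $\ \log(p_\mu/\nu)\le nC+O_2(\sqrt n)$.*

*(iii) For any $\epsilon$-LDP protocol: $\ \log(p_\mu/\nu)\le n(C^*-C)+\sum_i\kappa(r_*/l_i)+O_2(\sqrt n)$.*

*Proof.* (i) We may assume that every user is queried. Given the past, $c_i$ is a function of user $i$'s message. Let $m_i$ be its integral, and let $\nu$ draw that message from the density $c_i/m_i$. The true conditional density is $c_il_i$, so $1/l_i$ has conditional mean $m_i$. Since $\log m_i\le rm_i-1-\log r$,
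$$\log\frac{c_il_i}{c_i/m_i}\le\kappa(r/l_i)+r\,(m_i-1/l_i).$$
The last terms are bounded martingale differences. Sum over $i$.

(ii) Write $C(\epsilon)$ for $C$ as a function of the budget. By the computation in (i) and by (2), any density $g$ relative to a probability measure with $\sup g\le e^\epsilon\inf g$ has $\int g\log g\le C(\epsilon)$. Equality is attained by $\bar g$ with $s=0$. Taking products of maximizers shows that $C(\epsilon_1)+C(\epsilon_2)\le C(\epsilon_1+\epsilon_2)$.

Let $\nu$ draw message $t$ from the normalization of $\inf_xq_t(\cdot\mid x)$. The log-likelihood ratio of step $t$ lies in an interval of length $\epsilon_t$, and so has conditional mean at most $C(\epsilon_t)$. These means sum to at most $nC$. The conditional variances sum to at most $n\epsilon^2$.

(iii) Put $U_{i,t}=\sup\Lambda_{i,t}/a_{i,t}\in[1,e^\epsilon]$. Consider step $t$, with $i=i_t$. As a function of the new message, $\sup\Lambda_{i,t}/\sup\Lambda_{i,t-1}$ has some integral $m_t$. We have $m_t\ge1$, because the integral of a supremum is at least the supremum of the integrals. Let $\nu^+$ draw the message from this function divided by $m_t$. The products telescope, giving
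$$\log(p_\mu/\nu^+)=-\sum_i\log U_i+\sum_t\log m_t.$$

The true conditional density of the message is $a_{i,t}/a_{i,t-1}$. Writing $\mathbb E_{t-1}$ for expectation given the past, we get $\mathbb E_{t-1}U_{i,t}=m_tU_{i,t-1}$. Hence
$$\log m_t\le m_t-1\le U_{i,t-1}(m_t-1)=\mathbb E_{t-1}U_{i,t}-U_{i,t-1}.\tag{9}$$
The right sides sum to $\sum_i(U_i-1)$ minus a martingale. Each $|U_{i,t}-1|$ is a nonnegative submartingale, so
$$\operatorname{Var}_{t-1}U_{i,t}\le\mathbb E_{t-1}(U_{i,t}-1)^2-(U_{i,t-1}-1)^2.$$
The martingale therefore has second moment at most $\sum_i\mathbb E(U_i-1)^2=O(n)$, whatever the number of steps. We conclude that
$$\log(p_\mu/\nu^+)\le\sum_i\kappa(U_i)+O_2(\sqrt n).$$

Repeat the argument with $L_{i,t}=\inf\Lambda_{i,t}/a_{i,t}$. Now $m_t\le1$ and $L_{i,t-1}\le1$, so (9) still holds, and $|L_{i,t}-1|$ is again a submartingale. This gives a density $\nu^-$ with $\log(p_\mu/\nu^-)\le\sum_i\kappa(L_i)+O_2(\sqrt n)$.

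Take $\nu=(\nu^++\nu^-)/2$ and $\omega=C^*/\kappa(e^\epsilon)$, so that $1-\omega=C^*/\kappa(e^{-\epsilon})$. Both bounds hold for $\nu$ up to an additive $\log2$. Average them with weights $\omega$ and $1-\omega$. Since $1\le U_i\le(1+\theta)/l_i$ and $L_i=(1-\theta)/l_i$, it remains to check the identity
$$C^*-\omega\,\kappa\Big(\frac{1+\theta}l\Big)-(1-\omega)\,\kappa\Big(\frac{1-\theta}l\Big)=C-\kappa\Big(\frac{r_*}l\Big).\tag{10}$$
After multiplication by $l$, each side is an affine function of $l$ minus $l\log l$. Both sides vanish at $l=1\pm\theta$, so they are equal. ∎

Setting $l=r_*$ in (10) shows that $C^*>C$.

**Theorem 17.** *Let $\epsilon>0$. A valid interval of expected length $\tau$ requires*
$$\log(R/\tau)\le nC^*+O(\sqrt n).$$
*For one-shot and for compositional protocols, the same holds with $C$ in place of $C^*$.*

*Proof.* By Lemma 16, inequality (2) and Chebyshev's inequality, there is $\gamma=nC^*+O(\sqrt n)$ such that $\log(p_\mu/\nu)>\gamma$ with probability at most $(1-\beta)/2$. Lemma 15(a) then gives $(1-\beta)/2\le\sqrt{2\tau e^\gamma/R}$. In the restricted models we may take $\gamma=nC+O(\sqrt n)$. ∎

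### 6.2 Lower Bounds on the Length

It remains to compare $\sum_i\kappa(r/l_i)$ with $\hat s$. For $|u|\le1$ and $l=1+\theta u$, define
$$H_r(u)=l\Big[\kappa\Big(\frac r{1-\theta}\Big)-\kappa\Big(\frac rl\Big)\Big]=r\Big(\frac l{1-\theta}-1\Big)-l\log\frac l{1-\theta}.$$
This is affine in $r$, and $H_r(0)\ge H_{r_*}(0)=C-D>0$ for $r\ge r_*$.

**Lemma 18.** *Let $\epsilon\le\log3$, so that $\theta\le1/2$, and let $r\in[r_*,1]$. There is a function $\psi$ with $\mathbb E\psi(G)=0$ and $\mathbb E\psi(G)^2<\infty$ such that every measurable $f:\mathbb R\to[-1,1]$ satisfies*
$$H_r(0)\,\frac{v^2}{1+\theta u}\le H_r(u)+\mathbb E[f(G)\psi(G)],$$
*where $u=\mathbb Ef(G)$ and $v=\sqrt{\pi/2}\,\mathbb E[Gf(G)]$.*

*Proof.* Call a function $P$ *admissible* if some centered, square-integrable $\psi$ gives $v^2/(1+\theta u)\le P(u)+\mathbb E[f\psi]$ for all $f$. Convex combinations of admissible functions are admissible, and so are larger functions. We will show that
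$$P_1=(1-u^2)(1-\theta u),\qquad P_2=1-u^2,\qquad P_3=1-u^2+\theta u(1+u)$$
are admissible, and then deduce the lemma.

Let $Q=2\Phi(|G|)-1$, which is uniform on $[0,1]$. Let $\Gamma=\sqrt{\pi/2}\,|G|$, which has mean $1$. By concavity of $\Phi$ on $[0,\infty)$, the ratio $\Gamma/Q$ increases with $Q$ and is at least $\pi/2$. Let $F=(f(G)+f(-G))/2$. The odd part of $f$ is bounded by $1-|F|$, so
$$u=\mathbb EF,\qquad|v|\le1-\mathbb E[\Gamma|F|].$$
Among $[0,1]$-valued variables $h$ with a given mean, $\mathbb E[Qh]$ is smallest for the indicator of $\{Q\le\mathbb Eh\}$. Hence
$$\mathbb E[2Qh]\ge(\mathbb Eh)^2,\qquad\mathbb E[\Gamma h]\ge\tfrac34(\mathbb Eh)^2.\tag{11}$$

*Step 1: $P_1$.* Put $m=\mathbb E[2Q|F|]\in[u^2,1]$, and define $t$ by $2\Phi(t)-1=\sqrt m$. Since $\Gamma/Q$ is increasing, the Neyman–Pearson lemma gives
$$\mathbb E[\Gamma|F|]\ge\mathbb E[\Gamma\,\mathbf 1\{Q\le\sqrt m\}]=1-e^{-t^2/2}.$$
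By (1),
$$v^2\le e^{-t^2}\le(1-m)^{\pi/2}\le(1-m)(1-m/2)\le(1-m)(1-\theta^2u^2).$$
Therefore
$$\frac{v^2}{1+\theta u}\le(1-m)(1-\theta u).\tag{12}$$
So $P_1$ is admissible with $\psi=0$.

At $\theta=0$, this also covers $P_2$ and $P_3$. Both are affine in $\theta$, while $v^2/(1+\theta u)$ is convex in $\theta$. By interpolating $\psi$ linearly, it suffices to treat them at $\theta=1/2$.

*Step 2: $P_2$ at $\theta=1/2$.* For $y\in[-1,1]$ with positive and negative parts $y_\pm$,
$$(3Q^2-u^2-4u)y+2(2-u)Q|y|=y_+(Q-u)(4+u+3Q)+y_-(Q+u)(4+u-3Q).$$
The factors $4+u\pm3Q$ are nonnegative. So the expression is minimized by $y=\operatorname{sgn}(u)\mathbf 1\{Q<|u|\}$, which has the same mean $u$ as $F$. Taking expectations,
$$\mathbb E[3Q^2F]+(2-u)m\ge u^3+(2-u)u^2=2u^2.$$
Together with (12), this gives
$$\frac{v^2}{1+u/2}\le1-\frac u2-u^2+\frac12\mathbb E[3Q^2F].$$
So $P_2$ is admissible with $\psi=(3Q^2-1)/2$.

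*Step 3: $P_3$ at $\theta=1/2$.* Take $\psi=\Gamma-1$, and put $\gamma_\pm=\mathbb E[\Gamma F_\pm]$. Since $|v|\le1-\gamma_-$, it suffices to show
$$\frac{(1-\gamma_-)^2}{1+u/2}+\gamma_-\le1-\frac u2-\frac{u^2}2+\gamma_+.\tag{13}$$

Suppose $u\ge0$. Then $\mathbb EF_+\ge u$ and $\mathbb E(1-F_-)\ge(1+u)/2$. By (11), $\gamma_+\ge\frac34u^2$ and $1-\gamma_-\ge\frac3{16}(1+u)^2\ge u/2$. The second bound makes the left side of (13) at most $1/(1+u/2)$. The first makes the right side at least $1-u/2+u^2/4\ge1/(1+u/2)$.

Suppose $u=-p\le0$. Then $\gamma_-\in[\frac34p^2,1]$ by (11). Drop $\gamma_+$ from (13). The left side is convex in $\gamma_-$, so we check the two endpoints. At $\gamma_-=1$ the inequality reads $p^2\le p$. At $\gamma_-=\frac34p^2$, after multiplication by $1-p/2$, it reads $\frac9{16}p^4\le\frac58p^3$. Both hold.

*Step 4: the functions $H_r$.* Since $H_r$ is affine in $r$, it suffices to show that $H_r/H_r(0)$ is admissible for $r=1$ and for $r=r_*$.

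For $r=1$, Taylor's formula gives
$$l\,\kappa(1/l)=\theta^2u^2\int_0^1\frac{1-x}{1+x\theta u}\,dx.$$
The integral is largest at $u=-1$, so $l\,\kappa(1/l)\le u^2(1-\theta)H_1(0)$. Hence $H_1(u)/H_1(0)\ge1+\theta u-(1-\theta)u^2=P_3$.

The function $H_{r_*}$ vanishes at $u=\pm1$, so it is the gap between $l\log l$ and its chord over $[1-\theta,1+\theta]$. From $l\log l=\int_0^\infty\big(\frac l{1+x}-1+\frac x{l+x}\big)dx$ we obtain
$$H_{r_*}(u)=\theta^2(1-u^2)\int_0^\infty\frac{x\,dx}{((1+x)^2-\theta^2)(1+x+\theta u)}.$$
Now use $\frac1{1+x+\theta u}\ge\frac1{1+x}\big(1-\frac{\theta u}{1+x}\big)$. It shows that $H_{r_*}(u)/H_{r_*}(0)\ge(1-u^2)(1-\theta'u)$ for a constant $\theta'\in[0,\theta]$. This is a convex combination of $P_1$ and $P_2$. ∎

**Theorem 19.** *Let $\epsilon\le\log3$, $\sigma\le R$ and $\rho_n\to\rho$. Consider $\epsilon$-LDP intervals with worst-case coverage at least $1-\beta-o(1)$ and expected length $\tau$. If $\rho<C^*$, then $\tau\ge(1-o(1))\operatorname{len}(s_+(\rho))$. If the protocols are one-shot and $\rho<C$, then $\tau\ge(1-o(1))\operatorname{len}(s_1(\rho))$.*

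*Proof.* Apply Lemma 18 to $f_i$ and divide by $l_i$. The term $\mathbb E[f_i\psi]/l_i$ is $1/\theta$ times the conditional mean of $\psi(X_i-\mu)$ given the transcript. These terms therefore sum to $O_2(\sqrt n)$. For each fixed $r\in[r_*,1]$ we obtain
$$\frac1n\sum_i\kappa(r/l_i)+H_r(0)\,\hat s\le\kappa\Big(\frac r{1-\theta}\Big)+o_P(1).\tag{14}$$

We may assume $\tau\le1$, since otherwise there is nothing to prove. Fix $\eta>0$ and draw $\mu$ uniformly. By Lemma 15(a), outside an event of vanishing probability, $\mu\in I$ implies $\frac1n\log(p_\mu/\nu)\ge\rho-\eta$. We work on the event that this inequality holds.

For a one-shot protocol, take $s=s_1(\rho)$ and $r=r(s)$. By (4), $\kappa(r/(1-\theta))=\rho+sH_r(0)$. Lemma 16(i) and (14) then give
$$\hat s\le s_1(\rho)+\frac{\eta}{C-D}+o_P(1).$$

For a general protocol, Lemma 16(iii) and (14) with $r=r_*$ give
$$\hat s\le\frac{C^*-\rho+\eta}{C-D}+o_P(1).$$
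Moreover, (14) with $r=1$ gives $\hat s\le1+o_P(1)$.

In each case, apply Lemma 15(b) and let $\eta\to0$. ∎

*Proof of Theorem 1.* The upper bounds are Theorems 7 and 14, with $\eta$ arbitrarily small. Corollary 11 and Theorem 14 cover unknown variance. The lower bounds are Theorems 17 and 19. For $\rho\le C^\circ$ we have $s_-(\rho)=1\ge s_+(\rho)$, so the two bounds in (c) meet. ∎

Theorem 19 also applies to length bounds that hold only with probability $1-o(1)$, because discarding the longer intervals costs $o(1)$ in coverage. So wherever Theorem 1 determines the length, ignorance of the variance has no asymptotic cost.
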